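# Misspecification under log-loss and local asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feder and Polyanskiy proved that misspecification is asymptotically free in the Gaussian location model: the minimax cumulative log-loss regret over all iid sources exceeds the well-specified regret by only $o(1)$. We ask which noise distributions have this property. For location models on the line, we show that it holds if and only if the model is locally asymptotically normal, at whatever rate. The only assumption is a growth condition on the Hellinger distance, which every log-concave density satisfies. Finite Fisher information is sufficient but not necessary. For example, noise proportional to $e^{-|y|^b}$ has the property exactly when $b\ge 1/2$. For the uniform distribution with an unknown endpoint, misspecification asymptotically costs between $0.35$ and $0.73$ nats, while passing to individual sequences costs $1$ nat. The three regrets therefore separate already in a textbook one-parameter model.

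## 1 Introduction

The object of this paper is the distribution-free (or PAC) regret
$$F_n=\inf_q\ \sup_{P}\ \sup_{\theta\in\Theta}\ \mathbb E_{Y^n\sim P^{\otimes n}}\left[\log\frac{f_\theta^{\otimes n}(Y^n)}{q(Y^n)}\right],$$
where $P$ ranges over all distributions. Restricting $P$ to the model gives the capacity $C_n=\inf_q\sup_\theta D(f_\theta^{\otimes n}\|q)$. Allowing arbitrary sequences gives Shtarkov's regret $\Gamma_n=\log\int\sup_\theta f_\theta^{\otimes n}$. Thus $C_n\le F_n\le\Gamma_n$.

Feder and Polyanskiy [3] proved that $F_n=C_n+o(1)$ for Gaussian location models, and asked for extensions to smooth families. We ask the converse question: *what does the relation $F_n=C_n+o(1)$ force a model to be?* The relation involves only two minimax values, yet for location models it forces the likelihood to be asymptotically Gaussian.

**Notation.** Logarithms are natural, $\|\cdot\|$ is the Lebesgue $L^2$ norm, $\varphi$ is the standard normal density, and $x_\pm=\max(\pm x,0)$. We write $\theta+x^n$ for $(\theta+x_1,\dots,\theta+x_n)$. Positive constants $c,C$ may change from line to line and never depend on $n$. As in [3], the infimum defining $F_n$ is over probability densities for which all the expectations are defined, possibly infinite. The value of $F_n$ may depend on the chosen version of the densities $f_\theta$.

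### 1.1 Regret in a location model

Fix a probability density $f$ on $\mathbb R$. Let $f_\theta=f(\cdot-\theta)$ and $\Theta=[0,\ell]$ with $\ell>0$. The Hellinger modulus
$$H(t)=\|\sqrt{f_t}-\sqrt f\|$$
is even, continuous, subadditive and positive for $t\ne0$, and it tends to $\sqrt2$ at infinity. Let $\delta_n$ be the smallest $t>0$ with $H(t)=1/(2\sqrt n)$. We assume that, for some $c,\beta>0$,
$$H(t)\ge c\,(t/s)^\beta H(s),\qquad 0<s\le t\le1. \tag{G}$$
This holds when $H$ is regularly varying at $0$ with positive index, when $f$ has bounded variation and a jump, and when $f$ is log-concave (Appendix A).

The model is *locally asymptotically normal* (LAN) if there are numbers $\delta_n'>0$ and statistics $\Lambda_n\Rightarrow\mathcal N(0,1)$ such that, for $X_i$ iid from $f$ and every $u\in\mathbb R$,
$$\sum_{i=1}^n\log\frac{f(X_i-u\delta_n')}{f(X_i)}=u\Lambda_n-\frac{u^2}2+o_P(1).$$

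**Theorem 1.** *Under* (G), *the following are equivalent.*

*(a) $F_n=C_n+o(1)$ for some version of $f$.*

*(b) $H(st)/H(t)\to s$ as $t\downarrow0$, for every $s>0$.*

*(c) The model is LAN.*

*If they hold, then $f$ has a continuous version, and for that version*
$$F_n=C_n+o(1)=\log\frac{\ell}{\delta_n\sqrt{2\pi e}}+o(1).$$
*If instead, for some $\beta'<1$,*
$$H(t)\le C(t/s)^{\beta'}H(s),\qquad 0<s\le t\le 1, \tag{1}$$
*then $\liminf_n(F_n-C_n)>0$ for every version of $f$.*

The standard expansions of $H$ (see [6]) give the following examples.

| Noise density | Order of $H(t)^2$ | $F_n-C_n$ |
|---|---|---|
| Finite Fisher information (Gaussian, Laplace, Cauchy) | $t^2$ | tends to $0$ |
| $\propto e^{-\lvert y\rvert^{1/2}}$, triangular, Gamma of shape $2$ | $t^2\log(1/t)$ | tends to $0$ |
| $\propto e^{-\lvert y\rvert^b}$ with $0<b<1/2$ | $t^{1+2b}$ | positive liminf |
| Gamma of shape $a\in(1,2)$ | $t^a$ | positive liminf |
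| Bounded variation with a jump | $t$ | positive liminf |

The third row shows that the gap can occur for a continuous, strictly positive density.

When there is a gap, one might suspect that $F_n$ jumps all the way to $\Gamma_n$. Our second result shows that it need not. It concerns the shifted exponential model, which the change of variables $y\mapsto e^{-y}$ turns into $\mathrm{Uniform}(0,e^{-\theta}]$.

**Theorem 2.** *Let $f(y)=e^{-y}1\{y\ge0\}$. Then $C_n=\log(n\ell)-1+o(1)$ and $\Gamma_n=\log(1+n\ell)$, whereas*
$$\log(n\ell)-\Big(\frac{\pi^2}6-1\Big)\ \le\ F_n\ \le\ \log(n\ell)-\log\frac{21}{16}+o(1).$$
*In particular, $0.35<F_n-C_n<0.73$ for all large $n$, while $\Gamma_n-C_n\to1$.*

Both lower bounds come from changing the shape of the noise. Let $g$ be a density with $D(g\|f)<\infty$. Let $I_n(g)=I(\theta;\theta+X^n)$, where $\theta$ is uniform on $\Theta$ and independent of $X^n\sim g^{\otimes n}$. On the source $g_\theta$, the regret of $q$ against $f_\theta$ equals $D(g_\theta^{\otimes n}\|q)-nD(g\|f)$. Averaging over $\theta$ and minimizing over $q$ gives
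$$F_n\ge I_n(g)-nD(g\|f). \tag{2}$$

Here is the idea behind (a)$\Rightarrow$(b). At $g=f$ the right side of (2) is $C_n+o(1)$, so (a) makes $f$ an approximate critical point in every direction. The first variation measures the bias of the Bayes predictive density. The mean of that density is $f$ smoothed at scale $\delta_n$, so smoothing must lower $f$ almost nowhere. On the line this is a form of convexity at scale $\delta_n$, and we show that it forces $H$ to be linear.

**Structure of the paper.** Section 1.2 discusses earlier work, and Section 2 proves Theorem 1. Appendix A contains auxiliary estimates, Appendix B proves Theorem 2, and Appendix C lists open questions.

### 1.2 Motivation and literature

**Motivation.** If $F_n=C_n+o(1)$, a code length computed under the assumption that the model is true remains achievable, constant term included, without that assumption. This matters for model selection by minimum description length, where [3] proposes to use $F_n$ as the complexity of a model. Theorem 1 says for which location models this proposal changes the classical complexity.

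**Literature.** For smooth families, the expansions of $C_n$ and $\Gamma_n$ are due to Clarke and Barron [2] and Rissanen [11]. Ghosal and Samanta [4] expanded the well-specified Bayes risk for densities with discontinuities.

The closest work is [3]. Its Gaussian theorem, for an interval of parameters, is a special case of Theorem 1. Takeuchi and Barron studied smooth families against restricted classes of misspecified sources [12] and against individual sequences [13]. Representations of misspecified regret as a penalized capacity appear in [3, 9, 14], and (2) is their easy direction.

A cost of misspecification was known for particular predictors, such as plug-in rules [5]. In the minimax sense it was known for large nonparametric classes: see the moment class at the end of [3], and [10] for square loss. We know of no earlier necessary condition of the kind in Theorem 1, nor of a parametric example that separates all three regrets asymptotically. The implication (a)$\Rightarrow$(b) and Theorem 2 are the main contributions.

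Several tools are borrowed. Lemma 3 and the uniform control of the likelihood ratio follow the method of Ibragimov and Has'minskii [6, Section I.5]. The link between (b) and (c) belongs to Le Cam's theory [7, 8], and we prove it only for completeness. Adding a small non-Bayesian component to a mixture is an idea used in [3, 13].

## 2 Proof of Theorem 1

By rescaling we take $\ell=1$. Since $H$ is continuous and positive, (G) and (1) extend to any bounded range of $t$, with other constants. Let $n$ be so large that $\delta=\delta_n\le1/4$, and put $H_n(u)=\sqrt n\,H(u\delta)$. Then $H_n(1)=1/2$, and subadditivity and (G) give
$$\begin{aligned}
H_n(u)&\le1+|u| &&\text{for all }u,\\
H_n(u)&\le C|u|^\beta &&\text{for }|u|\le1,\\
H_n(u)&\ge c|u|^\beta &&\text{for }1\le|u|\le3/\delta.
\end{aligned} \tag{3}$$
The last bound implies $\log(1/\delta_n)=O(\log n)$ and $\delta_{n-1}/\delta_n\le C$.

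For $X^n\sim f^{\otimes n}$ define
$$Z(u)=\prod_{i=1}^n\frac{f(X_i-u\delta)}{f(X_i)},\qquad M(B)=\int_BZ(u)\,du.$$
Let $J^*=[-2/\delta,2/\delta]$, $J_*=[-\delta^{-1/2},\delta^{-1/2}]$ and $E_R=\{u\in J^*:|u|\ge R\}$. Call an interval $J\subset J^*$ a *window* if it contains $[0,1]$ or $[-1,0]$. The next lemma is proved in Appendix A.

**Lemma 3.** *There is $\gamma\in(0,1/4]$ such that, for every window $J$, Borel set $B\subset J^*$ and $R\ge0$,*
$$\mathbb E\,M(E_R)^{1/2}\le Ce^{-cR^{2\beta}},\qquad \mathbb E\log^2M(J)\le C,\qquad \mathbb E\Big(\frac{M(B)}{M(J)}\Big)^\gamma\le C\big(\mathbb E\,M(B)^{1/2}\big)^{2\gamma}.$$

Let $q_n$ and $q_n^+$ be the Bayes mixtures for the uniform priors on $[0,1]$ and $[-\sqrt\delta,1+\sqrt\delta]$. Write $I_n=I_n(f)$. For $\theta\in\Theta$,
$$\frac{f_\theta^{\otimes n}}{q_n}(\theta+X^n)=\frac1{\delta M(J_\theta)},\qquad \frac{f_\theta^{\otimes n}}{q_n^+}(\theta+X^n)=\frac{1+2\sqrt\delta}{\delta M(J_\theta^+)}, \tag{4}$$
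where $J_\theta=([0,1]-\theta)/\delta$ is a window, and the analogous interval $J_\theta^+$ lies between $J_*$ and $J^*$. Hence
$$-\mathbb E\log(\delta M(J^*))\le I_n\le C_n\le\log(1+2\sqrt\delta)-\mathbb E\log(\delta M(J_*)).$$
The two ends differ by $o(1)$, by $\log(1+x)\le x^\gamma/\gamma$ and Lemma 3 with $B=J^*\setminus J_*$. Therefore
$$C_n=I_n+o(1)=\log(1/\delta)-\mathbb E\log M(J^*)+o(1)=O(\log n). \tag{5}$$

### 2.1 Necessity

Draw $\theta$ uniformly from $\Theta$, then $Y^n$ from $f_\theta^{\otimes n}$, and then $\theta'$ from the posterior given $Y^n$. Define
$$T=(\theta'-\theta)/\delta,\qquad \bar f(x)=\mathbb E f(x-\delta T).$$
The pair $(\theta,\theta')$ is exchangeable, so $T$ is symmetric. Given $\theta$ and $X^n=Y^n-\theta$, the variable $T$ has density $Z/M(J_\theta)$ on $J_\theta$. A probability is at most its $\gamma$-th power, so Lemma 3 gives
$$\mathbb P[T\in B]\le C\big(\mathbb E M(B)^{1/2}\big)^{2\gamma}.$$
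Taking $B=E_R$ bounds the tails of $T$. Taking $B=[-r,r]$ and using $\mathbb EZ\le1$ gives $\mathbb P[|T|\le r]\le Cr^\gamma$. Consequently
$$\mathbb ET^2\ge c,\qquad \mathbb ET^4\le C. \tag{6}$$

The first lemma shows that an adversary can profit wherever $\bar f$ falls below $f$.

**Lemma 4.** *With the convention $0/0=0$,*
$$n\int\frac{(f-\bar f)_+^2}{f}\le C\,(F_{n+1}-C_{n+1})+o(1).$$

*Proof.* Put $N=n+1$ and consider the symmetric function
$$\imath_N(x^N)=\int_0^1\log\frac{f^{\otimes N}(x^N)}{q_N(\theta+x^N)}\,d\theta.$$
Under $f^{\otimes N}$ it has mean $I_N$. By (4), Lemma 3 and Jensen's inequality, its variance $\sigma^2$ is at most $C$.

Let $g$ satisfy $\chi^2(g\|f)<\infty$, and let $q_N^g=\int_0^1g_\theta^{\otimes N}d\theta$. By convexity, $D(q_N^g\|q_N)\le ND(g\|f)$. Hence
$$I_N(g)=\int_0^1D(g_\theta^{\otimes N}\|q_N)\,d\theta-D(q_N^g\|q_N)\ge\mathbb E_g\imath_N.$$
Together with (2), this gives
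$$F_N\ge\mathbb E_g\imath_N-N\chi^2(g\|f). \tag{7}$$

Let $\psi(x)=\mathbb E[\imath_N\mid X_N=x]-I_N$ and $b=N\,\mathbb E\psi_+^2$. The variables $\psi(X_i)$ are projections of $\imath_N-I_N$ onto orthogonal subspaces, so $b\le\sigma^2$. Choose
$$g=f(1+v),\qquad v=\epsilon(\psi_+-\mathbb E\psi_+),\qquad \epsilon=\frac1{2(1+\sigma)}.$$
This is a density because $v\ge-\epsilon\sigma\ge-1/2$. Also $z:=N\,\mathbb Ev^2\le\epsilon^2b\le1/4$.

Write $\prod_i(1+v(X_i))=1+\sum_iv(X_i)+\rho$. By orthogonality, $\mathbb E\rho^2\le e^z-1-z\le z^2$. Therefore
$$\mathbb E_g\imath_N-I_N=N\,\mathbb E[v\psi]+\mathbb E[\rho(\imath_N-I_N)]\ge\epsilon b-\sigma\epsilon^2b.$$
Now (7) yields
$$F_N-I_N\ge\epsilon b-(1+\sigma)\epsilon^2b=\frac b{4(1+\sigma)}. \tag{8}$$

It remains to compare $\psi$ with the bias. The predictive density $q_N(\theta+x\mid Y^n)$, averaged over $(\theta,Y^n)$, equals $\bar f(x)$. The chain rule and Jensen's inequality give, for $f$-almost every $x$,
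$$\psi(x)=I_n-I_N+\log f(x)-\mathbb E\log q_N(\theta+x\mid Y^n)\ge I_n-I_N+\log\frac{f(x)}{\bar f(x)}.$$
Mutual information is concave in the number of conditionally iid observations, so $I_N-I_n\le I_N/N$. It follows that
$$(1-\bar f/f)_+\le\psi_++I_N/N.$$
The left side of the lemma is thus at most $2b+2I_N^2/N$, and we conclude by (8) and (5). ∎

The second lemma is purely analytic.

**Lemma 5.** *Let $p\ge0$ satisfy $0<\int p<\infty$, and suppose that*
$$H_p(u):=\|\sqrt{p(\cdot-u)}-\sqrt p\|\le1+|u|\quad\text{for all }u.$$
*Let $T$ be symmetric with $\mathbb ET^2\ge1/K$ and $\mathbb ET^4\le K$, and put $\bar p=\mathbb E\,p(\cdot-T)$. Suppose that $\int(p-\bar p)_+^2/p\le\eta$, where $0<\eta\le1/16$. Then there is $a\ge0$ such that*
$$|H_p(u)-au|\le K_1+\frac{K_1u^{3/2}}{\sqrt{\log(1/\eta)}}\qquad\text{for all }u\ge0,$$
*where $K_1>0$ depends only on $K$.*

*Proof.* Constants in this proof depend only on $K$.

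*Step 1: a smoothed version of $p$ is almost convex.* Consider the probability densities
$$k(x)=\frac{\mathbb E(|T|-|x|)_+}{\mathbb ET^2},\qquad \kappa(x)=\tfrac12e^{-|x|},\qquad \omega=\kappa*k.$$
The second moment of $k$ is $\mathbb ET^4/(6\mathbb ET^2)\le C$. Hence $\int u^2\omega(u)du\le C$ and
$$\omega(x)\ge\kappa(x)\int e^{-|u|}k(u)\,du\ge c\,\kappa(x).$$
Also $|\omega'|\le\omega$ and $\int\omega'=0$.

Put $U=\omega*p>0$ and $s=U'/U\in[-1,1]$. Since $T$ is symmetric, $(k*p)''=2(\bar p-p)/\mathbb ET^2$ in the sense of distributions. So $U\in C^2$, and
$$U''=\frac2{\mathbb ET^2}\,\kappa*(\bar p-p)\in L^1.$$
We claim that
$$\|\sqrt U-\sqrt p\|\le C,\qquad \int Us^2\le C,\qquad \int|s|\,(U'')_-\le C\sqrt\eta. \tag{9}$$

For the first bound, convexity of the squared Hellinger distance gives $\|\sqrt U-\sqrt p\|^2\le\int\omega H_p^2\le C$.

For the second, $|U'(x)|\le\int\omega(u)\,|p(x-u)-U(x)|\,du$. By Cauchy–Schwarz,
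$$U'(x)^2\le4U(x)\int\omega(u)\Big(\sqrt{p(x-u)}-\sqrt{U(x)}\Big)^2du.$$
Dividing by $U(x)$ and integrating gives $\int Us^2\le4\int\omega\,(H_p+C)^2\le C$.

For the third, Cauchy–Schwarz gives
$$(U'')_-^2\le C\,(\kappa*p)\cdot\Big(\kappa*\frac{(p-\bar p)_+^2}p\Big).$$
Since $\kappa*p\le CU$, we get $\int(U'')_-^2/U\le C\eta$. Combining this with the second bound, again by Cauchy–Schwarz, proves (9).

*Step 2: large scores carry little information.* Let $\phi\in C^1[-1,1]$. The function $U\phi(s)$ and its derivative are integrable, so the derivative integrates to zero. Since $s'=U''/U-s^2$, this reads
$$\int\phi'(s)\,U''=\int U\big(s^2\phi'(s)-s\phi(s)\big). \tag{10}$$
Take $A=\eta^{-1/4}\ge2$ and the logarithmic cutoff
$$\phi(s)=s\chi(|s|),\qquad \chi(r)=\frac{\log(1+Ar)}{\log(1+A)}-\frac r2.$$
With $r=|s|\le1$, we have
$$\phi'(s)=\frac{\log(1+Ar)+Ar/(1+Ar)}{\log(1+A)}-r\in[0,2Ar].$$
The lower bound uses $\log(1+Ar)\ge r\log(1+A)$. Moreover,
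$$s^2\phi'(s)-s\phi(s)=r^3\chi'(r)\le\frac{r^2}{\log(1+A)}-\frac{r^3}2.$$
Substituting into (10) and using (9), we obtain
$$\frac12\int U|s|^3\le\frac{C}{\log(1+A)}+CA\sqrt\eta\le\frac C{\log(1/\eta)}.$$
Next, (10) with $\phi(s)=s|s|$ gives $2\int|s|U''=\int U|s|^3$. Hence also
$$\int|s|\,|U''|=\frac12\int U|s|^3+2\int|s|\,(U'')_-\le\frac C{\log(1/\eta)}.$$

*Step 3: linearity.* Let $W=\sqrt U$ and $G=W'|W'|=Us|s|/4$. Then $4G'=2|s|U''-U|s|^3$, so
$$\zeta:=\int|G'|\le\frac C{\log(1/\eta)}.$$
For real $x,y$ we have $(x-y)^2\le2\big|x|x|-y|y|\big|$. Therefore
$$\|W'(\cdot+t)-W'\|^2\le2\int|G(\cdot+t)-G|\le2|t|\zeta.$$
Integrating the square root of this bound over $t\in[0,u]$ gives
$$\|W(\cdot+u)-W-uW'\|\le u^{3/2}\sqrt\zeta.$$
With $a=\|W'\|$, we conclude that $|H_p(u)-au|\le2\|W-\sqrt p\|+u^{3/2}\sqrt\zeta$. ∎

**Proof of (a)$\Rightarrow$(b) and of the last assertion.** Suppose that $F_{n+1}-C_{n+1}\to0$ along some sequence of $n$. Apply Lemma 5 to $p(x)=n\delta f(\delta x)$. Then $H_p=H_n$, the hypotheses hold by (3) and (6), and Lemma 4 lets us take $\eta\to0$. So there are numbers $a_n$ such that, for every fixed $R$ and all large $n$ in the sequence,
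$$\sup_{0\le u\le R}|H_n(u)-a_nu|\le2K_1. \tag{11}$$
By (3), there is a fixed $u_0$ with $H_n(u_0)\ge3K_1$ for large $n$. Hence eventually $a_n\ge K_1/u_0$.

Under (1), $H_n(R)\le CR^{\beta'}$ for $1\le R\le1/\delta$. This contradicts (11) when $R$ is large, which proves the last assertion.

Under (a), (11) holds for all large $n$. Fix $s>0$ and a large $L$. For small $t$, choose $n$ with $L\delta_n\le t<L\delta_{n-1}$, so that $u=t/\delta_n\in[L,CL]$. By (11), for all sufficiently small $t$,
$$\left|\frac{H(st)}{H(t)}-s\right|=\left|\frac{H_n(su)}{H_n(u)}-s\right|\le\frac{C(1+s)}L.$$
Since $L$ is arbitrary, (b) follows. ∎

### 2.2 Sufficiency

**Proof of (c)$\Rightarrow$(b).** Square roots of likelihood ratios are bounded in $L^2$, so we may take expectations in the LAN limit. This gives
$$\big(1-H(u\delta_n')^2/2\big)^n\to e^{-u^2/8}.$$
By Plancherel's theorem, $1-H^2/2$ is a characteristic function, so the convergence is locally uniform. Thus $\sqrt nH(u\delta_n')\to|u|/2$ locally uniformly. It follows that $\delta_n'\to0$ and $\delta_{n+1}'/\delta_n'\to1$. Every small $t$ is therefore $(1+o(1))\delta_n'$ for some large $n$, and (b) follows. ∎

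**Proof of (b)$\Rightarrow$(c).** By Potter's bounds (Appendix A), we may take $\beta=3/4$ in (3). We have $H_n(u)\to|u|/2$. The convergence is locally uniform, by (3) and $|H_n(u)-H_n(v)|\le H_n(u-v)$.

Put $D_u=\sqrt n(\sqrt{f_{u\delta}}-\sqrt f)$. Since $\|D_u-D_v\|\to|u-v|/2$ and $D_0=0$, polarization gives $\|D_u-uD_1\|\to0$.

Consider the set $A_\epsilon=\{|D_1|>\epsilon\sqrt{nf}\}$. Since $D_u\ge-\sqrt{nf}$, at each point of $A_\epsilon$ we have $D_u-uD_1\ge|D_1|/\epsilon$ for one of $u=\pm2/\epsilon$. Hence $\int_{A_\epsilon}D_1^2\to0$.

Let $\xi_i(u)=D_u(X_i)/\sqrt{nf(X_i)}$. We have just shown that the $\xi_i(1)$ satisfy Lindeberg's condition and that $n\mathbb E\xi_1(1)^2\to1/4$. Also
$$n\,\mathbb E\big(\xi_1(u)-u\xi_1(1)\big)^2\to0,\qquad n\,\mathbb E\xi_1(u)=-H_n(u)^2/2\to-u^2/8.$$
Consequently $\max_i|\xi_i(u)|\to0$ and $\sum_i\xi_i(u)^2\to u^2/4$ in probability. Taylor expansion gives
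$$\log Z(u)=2\sum_i\log(1+\xi_i(u))=u\Lambda_n-u^2/2+o_P(1),$$
where $\Lambda_n=2\sum_i(\xi_i(1)-\mathbb E\xi_i(1))\Rightarrow\mathcal N(0,1)$. ∎

**Proof of (b)$\Rightarrow$(a).** Since $H(t)\le Ct^{3/4}$, the function $\sqrt f$ belongs to the $L^2$ Sobolev space of order $2/3>1/2$. So $f$ has a continuous version, which we now fix.

*Step 1: uniform estimates.* Put $V_u=(f_{u\delta}^{\otimes n})^{1/2}$ and $[u]_k=2^{-k}\lfloor2^ku\rfloor$. For $|u-v|\le1$ we have $\|V_u-V_v\|\le H_n(u-v)\le C|u-v|^{3/4}$. Dyadic chaining gives, for every integer $j$,
$$\Big\|\sup_{u\in[j,j+1)}|V_u-V_{[u]_k}|\Big\|\le C\sum_{l>k}2^{l/2}2^{-3l/4}\le C2^{-k/4}. \tag{12}$$

Since $Z^{1/2}(u)=V_u/V_0$, (12) makes the LAN approximation uniform on compact sets of $u$. We also have $\mathbb EZ^{1/2}(u)\le e^{-H_n(u)^2/2}$. So for $|j|\ge2$ with $[j,j+1)$ meeting $J^*$,
$$\mathbb E\sup_{[j,j+1)}Z^{1/2}\le2^ke^{-c|j|^{3/2}}+C2^{-k/4}.$$
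With $k=|j|$ this bound is summable in $j$. Using Lemma 3 for the tails of the integrals, we get
$$\sup_{u\in J^*}\big|Z(u)-e^{u\Lambda_n-u^2/2}\big|=o_P(1),\qquad M(J)=\sqrt{2\pi}\,e^{\Lambda_n^2/2}+o_P(1), \tag{13}$$
the latter uniformly over $J_*\subset J\subset J^*$. Since $\log M(J^*)$ is bounded in $L^2$, (5) gives
$$C_n=\log(1/\delta)-\tfrac12\log(2\pi e)+o(1). \tag{14}$$

Let $f^*=\max_{t\in\Theta}f_t^{\otimes n}$. For any Borel sets $B_n\subset\mathbb R^n$,
$$\alpha_n:=\sup_{\theta\in\Theta}\int_{B_n}f_\theta^{\otimes n}\to0\quad\Longrightarrow\quad\delta\int_{B_n}f^*\to0. \tag{15}$$
Indeed, cover $[0,1/\delta]$ by at most $2/\delta$ unit intervals and apply (12). This gives $\delta\int_{B_n}f^*\le C(2^k\alpha_n+2^{-k/2})$ for every $k$.

*Step 2: a goodness-of-fit test.* Fix $m$, and split the sample into $m$ blocks of length $r=\lfloor n/m\rfloor$ and a remainder. Let $\hat\theta_j$ be the smallest maximizer over $[-1,2]$ of the likelihood of block $j$, and put $\zeta_j=\hat\theta_j/(m\delta_n)$. The variables $\zeta_1,\dots,\zeta_m$ are iid under *every* iid source.

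Suppose for now that $Y^n=\theta+X^n$, with $\theta\in\Theta$ and $X^n\sim f^{\otimes n}$. Since $H_n(u)\to|u|/2$ locally uniformly, $\delta_r/\delta_n\to\sqrt m$. Applying (13) to each block gives, uniformly in $\theta$,
$$\zeta_j=\frac\theta{m\delta}+\frac{\Lambda^{(j)}}{\sqrt m}+o_P(1),$$
where the $\Lambda^{(j)}$ are independent and asymptotically standard normal.

Factor $Z(1)$ over the blocks. The fewer than $m$ remaining factors tend to $1$ in probability, so $\Lambda_n=\sum_j\Lambda^{(j)}/\sqrt m+o_P(1)$. Thus $\sum_j\zeta_j=\theta/\delta+\Lambda_n+o_P(1)$.

Now consider the following conditions on $y^n$, which do not involve $\theta$:
$$\delta f_t^{\otimes n}(y^n)\le\Big(\varphi\big(t/\delta-\textstyle\sum_j\zeta_j\big)+\epsilon\Big)\,q_n^+(y^n)\quad\text{for all }t\in\Theta, \tag{16}$$
$$\max_{j,k}|\zeta_j-\zeta_k|\le\epsilon,\qquad \Big|\sum_j(\zeta_j-\bar\zeta)^2-1\Big|\le\epsilon, \tag{17}$$
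where $\bar\zeta$ is the average of the $\zeta_j$. By (4) and (13), the probability of (16) tends to one for fixed $m$ and $\epsilon$. The probability of (17) tends to one if first $n\to\infty$ and then $m\to\infty$. Both statements are uniform in $\theta$.

We can therefore choose $m_n\to\infty$ and $\epsilon_n\to0$ so slowly that the set $B_n$ where (16) or (17) fails satisfies the hypothesis of (15).

*Step 3: the predictor.* By (15), there are numbers $\lambda=\lambda_n\to0$ with $\delta\int_{B_n}f^*<\lambda^2$. The function
$$(1-\lambda)\,q_n^++\frac\delta\lambda\,f^*1_{B_n}$$
has integral less than one. Add a positive multiple of a Gaussian density to obtain a strictly positive probability density $q$. For every $\theta\in\Theta$,
$$R_\theta:=\log\frac{\delta f_\theta^{\otimes n}}q\le
\begin{cases}\log\lambda&\text{on }B_n,\\[2pt]
\log\dfrac{\varphi(\theta/\delta-\sum_j\zeta_j)+\epsilon_n}{1-\lambda}&\text{off }B_n.\end{cases} \tag{18}$$
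In particular $R_\theta\le0$ for large $n$, so all expectations are defined. By (14), it suffices to show that for arbitrary sources $P_n$ and parameters $\theta_n\in\Theta$,
$$\limsup_n\mathbb E_{P_n^{\otimes n}}R_{\theta_n}\le-\tfrac12\log(2\pi e). \tag{19}$$

Along a subsequence on which $P_n^{\otimes n}(B_n)$ stays away from zero, the expectation tends to $-\infty$ by (18). We may thus assume $P_n^{\otimes n}(B_n)\to0$. We show that (17) then forces a central limit theorem under $P_n$. This is a case of Raikov's theorem, and we give the short argument.

Let $\mu_n$ be a median of $\zeta_1$. With probability at least $1-2^{1-m}$, it lies between the smallest and the largest $\zeta_j$. By (17), the iid variables
$$\zeta_j'=(\zeta_j-\mu_n)1\{|\zeta_j-\mu_n|\le\epsilon_n\}$$
therefore all equal $\zeta_j-\mu_n$ with probability tending to one.

Let $\tilde\zeta_j=\zeta_j'-\mathbb E\zeta_j'$ and $v_n=m\,\mathbb E\tilde\zeta_1^2$. By (17),
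$$\sum_j\tilde\zeta_j^2-\frac1m\Big(\sum_j\tilde\zeta_j\Big)^2\to1\quad\text{in probability}.$$
The first sum has mean $v_n$ and variance at most $4\epsilon_n^2v_n$. The subtracted term has mean $v_n/m$. So the left side is $v_n+o_P(1+v_n)$, which forces $v_n\to1$. Lindeberg's theorem now gives $\sum_j\zeta_j-b_n\Rightarrow\mathcal N(0,1)$ for some constants $b_n$.

Fix $\epsilon>0$, and let $\xi$ be standard normal. The translates of $\log(\varphi+\epsilon)$ are uniformly bounded and uniformly Lipschitz. By (18), the left side of (19) is at most
$$\sup_a\mathbb E\log(\varphi(\xi+a)+\epsilon)=\mathbb E\log(\varphi(\xi)+\epsilon).$$
The equality holds because both $\varphi$ and $\log(\varphi+\epsilon)$ are symmetric and unimodal. Letting $\epsilon\downarrow0$ proves (19) and completes the proof of Theorem 1. ∎

### 2.3 Discussion

**A weak adversary suffices.** The sources in Section 2.1 form a single location family, whose noise density satisfies $\chi^2(g\|f)\le1/(4N)$ at horizon $N$. The lower bound holds even if $g$ is announced to the learner. The gap therefore does not come from having to learn the noise. It arises because $f$ is not an approximate maximizer of the right side of (2).

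**Relation to localization.** For source classes of sublinear capacity, [3] shows that only sources within divergence $o(1)$ of the model affect the regret. Our sources lie within $O(1/n)$, which agrees with that result. Theorem 1 shows that even this much localization does not imply $F_n=C_n+o(1)$.

## Appendix A. Technical results for Section 2

**Proof of Lemma 3.** Tensorization of the Hellinger affinity gives
$$\mathbb E\big(Z^{1/2}(u)-Z^{1/2}(v)\big)^2\le H_n(u-v)^2,\qquad \mathbb EZ^{1/2}(u)\le e^{-H_n(u)^2/2}.$$

Let $[j,j+1]$ meet $J^*$, with $|j|\ge2$. Approximate $Z^{1/2}$ in $L^2[j,j+1]$ by the step function built on $k$ equally spaced points. The norm of the step function is at most the sum of its values, so (3) gives
$$\mathbb E\,M([j,j+1])^{1/2}\le ke^{-c|j|^{2\beta}}+Ck^{-\beta}.$$
Take $k=\lceil e^{c|j|^{2\beta}/2}\rceil$. For $|j|<2$, use $\mathbb EZ\le1$ instead. Summing over $j$ proves the first bound. In particular $\mathbb EM(J)^{1/2}\le C$.

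Next let $0<\epsilon\le1$. If $M([0,1])<\epsilon/4$, the triangle inequality in $L^2[0,\epsilon]$ gives $\int_0^\epsilon(Z^{1/2}-1)^2>\epsilon/4$. By Markov's inequality and (3), this has probability at most $C\epsilon^{2\beta}$. The same argument applies to $[-1,0]$, so $\mathbb EM(J)^{-\beta}\le C$ for every window.

These positive and negative moments bound $\mathbb E\log^2M(J)$. Finally, take $\gamma=\min(1/4,\beta/2)$. Cauchy–Schwarz and Jensen's inequality give
$$\mathbb E\Big(\frac{M(B)}{M(J)}\Big)^\gamma\le\big(\mathbb EM(B)^{2\gamma}\big)^{1/2}\big(\mathbb EM(J)^{-2\gamma}\big)^{1/2}\le C\big(\mathbb EM(B)^{1/2}\big)^{2\gamma}.\qquad∎$$

**When (G) holds.** Suppose $H$ is regularly varying at $0$ with index $\rho$. Potter's bounds [1, Theorem 1.5.6], with the continuity and positivity of $H$, give for each $\epsilon>0$
$$c\,(t/s)^{\rho-\epsilon}\le H(t)/H(s)\le C\,(t/s)^{\rho+\epsilon},\qquad 0<s\le t\le1.$$
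So (G) holds if $\rho>0$, and (1) holds if $\rho<1$.

If $f$ has bounded variation, then $H(t)^2\le\int|f_t-f|\le Ct$. A jump gives $H(t)^2\ge ct$ for $t\le 1$. In that case (G) and (1) both hold with exponent $1/2$.

A log-concave density either has a jump, and is covered by the previous case, or is positive and Lipschitz near a mode $y_0$. In the second case, let $H_-$ and $H_+$ be the $L^2$ translation moduli of the monotone functions $\sqrt{f(\min(y,y_0))}$ and $\sqrt{f(\max(y,y_0))}$. Their increments overlap only near $y_0$, so
$$H(t)^2=H_-(t)^2+H_+(t)^2+O(t^3).$$
The error term is negligible because $H(t)\ge ct$ by subadditivity. Monotonicity makes $H_\pm^2$ superadditive, so (G) holds with $\beta=1/2$.

## Appendix B. Proof of Theorem 2

Let $Y_{(1)}\le\dots\le Y_{(n)}$ be the order statistics. Put $Y_{(0)}=\theta$ and
$$S_k=(n-k)(Y_{(k+1)}-Y_{(k)}),\qquad 0\le k<n.$$
Only $S_0$ depends on $\theta$. Write $S=(S_1,\dots,S_{n-1})$. Then
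$$f_\theta^{\otimes n}(Y^n)=e^{-\sum_{k\ge0}S_k}\,1\{S_0\ge0\}.$$
By a change of variables, a symmetric density of $Y^n$ equals $1/n$ times the corresponding density of $(Y_{(1)},S)$. In particular, the $S_k$ are iid standard exponential under the model, and
$$e^{\Gamma_n}=n\int_0^\infty e^{-n(y-\ell)_+}dy=1+n\ell.$$

**Upper bounds.** Let $n\ge4$ and $m(y)=(\ell+2/\sqrt n)^{-1}e^{-\sqrt n\operatorname{dist}(y,\Theta)}$. For $r_1,r_2>0$, and $r_k=1$ when $k\ge3$, define the strictly positive density
$$q^{r_1,r_2}(Y^n)=\frac{m(Y_{(1)})}n\prod_{k\ge1}r_ke^{-r_kS_k}.$$
On $\{S_0\ge0\}$ we have $\operatorname{dist}(Y_{(1)},\Theta)\le S_0/n$, so
$$\log\frac{f_\theta^{\otimes n}}{q^{r_1,r_2}}\le\log(n\ell+2\sqrt n)-(1-n^{-1/2})S_0+\sum_{k=1}^2\big((r_k-1)S_k-\log r_k\big). \tag{20}$$
Taking $r_1=r_2=1$ shows that $C_n\le\log(n\ell)-1+o(1)$.

For arbitrary sources, use
$$q=\Big(1-\frac1n\Big)q^{3/2,\,1-b}+\frac1n\,q^{1/2,\,1/2},\qquad b=\frac{n-1}{8(n-2)(1-n^{-1/2})}.$$
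By (20) for the second component, $\log(f_\theta^{\otimes n}/q)$ is bounded above. Its expectation is $-\infty$ unless $P$ is supported on $[\theta,\infty)$ and $S_0,S_1,S_2$ are integrable. Assume that these conditions hold, and let $G$ be the distribution function of $P$.

The gap $Y_{(k+1)}-Y_{(k)}$ is the length of the set of $y\ge\theta$ with exactly $k$ observations at or below $y$. Hence
$$\mathbb ES_k=n\binom{n-1}k\int_\theta^\infty G^k(1-G)^{n-k}\,dy.$$
Cauchy–Schwarz gives a constraint that every such source obeys:
$$(\mathbb ES_1)^2\le2\,\frac{n-1}{n-2}\,\mathbb ES_0\,\mathbb ES_2.$$
By the choice of $b$ and the arithmetic–geometric mean inequality,
$$\tfrac12\mathbb ES_1\le(1-n^{-1/2})\,\mathbb ES_0+b\,\mathbb ES_2.$$
Applying (20) to the first component of $q$ now gives
$$F_n\le\log(n\ell+2\sqrt n)-\log\Big(\tfrac32(1-b)\big(1-\tfrac1n\big)\Big)=\log(n\ell)-\log\frac{21}{16}+o(1).$$

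**Lower bounds.** Let $g$ be a density on $[0,\infty)$ with hazard rate $\lambda\ge1$ and $D(g\|f)<\infty$. Its mean and its differential entropy $h(g)$ are then finite. Let $Y^n=\theta+X^n$ as in (2). Then
$$I_n(g)-nD(g\|f)=h(Y^n)-\sum_{k\ge0}\mathbb ES_k.$$
Since $Y_{(1)}=\theta+X_{(1)}$, and $\theta$ is independent of $(X_{(1)},S)$, conditioning on $X_{(1)}$ gives
$$h(Y^n)=\log n+h(Y_{(1)},S)\ge\log(n\ell)+h(S\mid X_{(1)}).$$

The difference $\sum_{k\ge1}\mathbb ES_k-h(S\mid X_{(1)})$ is the conditional divergence of $S$ from iid standard exponentials. Given $X_{(1)}=z$, the other $n-1$ observations exceed $z$ by iid amounts. Their density $g^{(z)}$ has hazard rate $\lambda(z+\cdot)$. By data processing, the conditional divergence is at most $(n-1)D(g^{(z)}\|f)$.

Let $\Psi(\lambda)=\lambda\log\lambda-\lambda+1\ge0$, and let $\bar G$ be the survival function of $g$. Then
$$D(g^{(z)}\|f)=\int_z^\infty\frac{\bar G(y)}{\bar G(z)}\,\Psi(\lambda(y))\,dy\le\int_z^\infty\Psi(\lambda(y))\,dy.$$
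Let $p$ be the distribution function of $S_0=nX_{(1)}$. Combining these bounds gives
$$I_n(g)-nD(g\|f)\ge\log(n\ell)-\int_0^\infty\Big(1-p(x)+p(x)\Psi(\lambda(x/n))\Big)dx. \tag{21}$$
For $g=f$, this gives $C_n\ge I_n(f)\ge\log(n\ell)-1$.

For the bound on $F_n$, define $p(x)\in[0,1)$ by $x=-p-\log(1-p)$, and set $\bar G(y)=(1-p(ny))^{1/n}$. Then $S_0$ has distribution function $p$, and
$$dx=\frac{p\,dp}{1-p},\qquad \lambda(x/n)=\frac1{p(x)}.$$
The divergence is finite, since
$$nD(g\|f)\le\int_0^1\frac{-\log p-1+p}{1-p}\,dp<\infty.$$
The integrand in (21) simplifies to $-\log p$. By (2),
$$F_n\ge\log(n\ell)-\int_0^1\frac{-p\log p}{1-p}\,dp=\log(n\ell)-\sum_{k\ge2}\frac1{k^2}=\log(n\ell)-\Big(\frac{\pi^2}6-1\Big).\qquad∎$$

## Appendix C. Open questions

- Can (G) be removed from Theorem 1? It follows from (b), so it matters only for necessity, where it provides Lemma 3 and the lower bound on $a_n$.
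- Does $F_n-C_n$ converge in Theorem 2, and to what value in $[\,2-\pi^2/6,\ 1-\log(21/16)\,]$?
- What replaces Theorem 1 in higher dimension, or for families that are not translation invariant? Lemma 5 uses the fact that on the line a function lying below its local averages becomes convex after smoothing. In higher dimension one can expect only subharmonicity.
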